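\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\theb}{\boldsymbol{\vartheta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\DKL}[2]{D_{\mathrm{KL}}(#1 \,\|\, #2)}

\title{A short proof of the doubled Kullback--Leibler rate\\
in Bayesian model calibration with a surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A short proof is presented of a theorem of van den Bos, Sanderse, Bierbooms, and van Bussel: if a model is calibrated through a converging surrogate, then the posterior converges in the Kullback--Leibler divergence at twice the rate of the surrogate. The idea is to apply $\log x \leq x - 1$ both to the ratio of the likelihoods and to the ratio of the evidences. The two bounds add up to a square, so the evidence never has to be estimated. We also clarify the hypotheses. The theorem is proved as stated for priors that are bounded away from zero on their support, and for all compactly supported priors under the error bound that the original proof uses. An explicit example shows that without either condition the statement is false.
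\end{abstract}
\textbf{Keywords:} Bayesian model calibration, Surrogate modeling, Kullback--Leibler divergence

\section{Introduction}
The parameters of a computational model often have to be inferred from data. In a Bayesian setting this amounts to exploring a posterior distribution, which takes many evaluations of the model. An expensive model is therefore commonly exchanged for a cheap \emph{surrogate} (see~\cite{Roberts2026} for a review). This raises the question how the error of the surrogate affects the posterior.

For Gaussian likelihoods, Marzouk and Xiu~\cite{Marzouk2009} showed that the approximate posterior converges in the Kullback--Leibler divergence. Birolleau et al.~\cite{Birolleau2014} proved for a uniform prior that its rate is at least twice that of the surrogate, and Yan and Zhang~\cite{Yan2017} obtained such a doubling for errors in the prior-weighted $L^2$ norm. Van den Bos et al.~\cite{Bos2020} treated Lipschitz continuous likelihoods, in their analysis of interpolation on weighted Leja nodes. Their doubling theorem is the subject of this article. General stability bounds, which are of first order in the error of the log-likelihood, are due to Sprungk~\cite{Sprungk2020}.

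The proof in~\cite{Bos2020} symmetrizes the divergence, splits the result into two factors, and shows that each factor is of first order. This takes a bound on the error of the evidence and two Lipschitz estimates for the logarithm. The shortest alternatives known to us start from classical inequalities. One is the bound of the Kullback--Leibler divergence by the $\chi^2$ divergence~\cite{Gibbs2002}. It concerns normalized densities, so an error in the likelihood must first be carried through the evidence. Another is the bound of Barron and Sheu~\cite[Lemma~1]{Barron1991}. It needs no normalization, but it rests on a second-order expansion of the exponential, and the error must first be converted into one for log-likelihoods.

Our proof needs none of these steps. It is a variation on the usual proof of the $\chi^2$ bound, in which $\log x \leq x-1$ is applied to the evidence as well. Linearizing the logarithm of a normalizing constant is a familiar device for unnormalized densities (e.g.~\cite[Appendix~D]{Senetaire2025}), and we claim no novelty for either ingredient. The observation made here is that together they prove the whole theorem in one computation.

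Notation is fixed in Section~\ref{sec:setting} and the theorem is proved in Section~\ref{sec:convergence}. Section~\ref{sec:cases}, which is not needed for the proof, discusses priors that vanish. We conclude in Section~\ref{sec:conclusion}.

\section{Calibration with a surrogate}
\label{sec:setting}
Let $p$ be the prior, a probability density function (PDF) with support $\Omega \subset \mathbb{R}^d$. Integrals and suprema are over $\Omega$ unless indicated otherwise. The model $u: \Omega \to \mathbb{R}$ and its surrogates $u_1, u_2, \dots$ are continuous. In~\cite{Bos2020} the surrogates are interpolating polynomials, but we do not need this. Given data $\mathbf{z}$, the true and approximate likelihood are
\begin{equation}
	p(\mathbf{z} \mid \theb) = P(u(\theb)) \quad \text{and} \quad p_N(\mathbf{z} \mid \theb) = P(u_N(\theb)),
\end{equation}
where $P: \mathbb{R} \to [0, \infty)$ is Lipschitz continuous with constant $D$.

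A likelihood matters only up to a constant factor. We therefore let $\ell$ and $\ell_N$ be arbitrary positive multiples of $P(u)$ and $P(u_N)$, where the factor may depend on $N$. The evidences and the posterior PDFs are
\begin{equation}
	\gamma = \int \ell \, p \dd\theb, \qquad \gamma_N = \int \ell_N \, p \dd\theb, \qquad \pi = \frac{\ell \, p}{\gamma}, \qquad \pi_N = \frac{\ell_N \, p}{\gamma_N}.
\end{equation}
If both factors equal $1$, then $\ell p$ and $\ell_N p$ are the unscaled posteriors. If the factors are such that $\gamma = \gamma_N = 1$, they are the scaled posteriors. Both conventions occur in~\cite{Bos2020}, and this notation covers them simultaneously. The quantity to be bounded is
\begin{equation}
	\DKL{\pi}{\pi_N} = \int \pi \log \frac{\pi}{\pi_N} \dd\theb.
\end{equation}

\section{Convergence of the approximate posterior}
\label{sec:convergence}
We first recall how the error of the model passes to the likelihood, and then prove that the rate doubles.

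\subsection{Convergence in the $\infty$-norm}
Lipschitz continuity of $P$ means that $|P(u_N) - P(u)| \leq D |u_N - u|$ pointwise. With the weighted norm $\|f\|_p = \|f p\|_\infty$, this gives
\begin{equation}
	\label{eq:lipschitz}
	\| P(u_N) \, p - P(u) \, p \|_\infty \leq D \| u_N - u \|_p \quad \text{and} \quad \| P(u_N) - P(u) \|_\infty \leq D \| u_N - u \|_\infty.
\end{equation}
The first bound says that the unscaled posterior inherits the rate of the surrogate. This is the result of~\cite[Section~3.3]{Bos2020}, with the same one-line proof.

\subsection{Convergence in the Kullback--Leibler divergence}
Let $Q_N \to 0$ and let $C$ be independent of $N$. In our notation, the theorem in~\cite[Section~3.4.2]{Bos2020} asserts that $\DKL{\pi}{\pi_N} \leq K Q_N^2$ under three assumptions:
\begin{itemize}
	\item[(A.1)] $\| \ell_N \, p - \ell \, p \|_\infty \leq C Q_N$,
	\item[(A.2)] $\ell > 0$ and $\ell_N > 0$ on $\Omega$,
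	\item[(A.3)] $\Omega$ is compact.
\end{itemize}
However, the last step of the proof given there uses the first assumption without the weight $p$:
\begin{itemize}
	\item[(A.1$'$)] $\| \ell_N - \ell \|_\infty \leq C Q_N$.
\end{itemize}
The distinction is immaterial for uniform priors, such as those in all calibration examples of~\cite{Bos2020}. For priors that vanish it is essential, since (A.1) is then too weak (see Section~\ref{subsec:counter}). The following statement covers both versions.

\begin{theorem}
	\label{thm:main}
	Assume (A.2) and (A.3). Assume further either (A.1) with a prior that satisfies $p \geq m > 0$ on $\Omega$, or (A.1$\,'$) with any prior.

	Then there is a constant $K$ such that for all $N$
	\begin{equation}
		\DKL{\pi}{\pi_N} \leq K Q_N^2 \quad \text{and} \quad \DKL{\pi_N}{\pi} \leq K Q_N^2.
	\end{equation}
\end{theorem}
\begin{proof}
	In the first case (A.1$'$) holds with $C/m$ in place of $C$, so we may assume (A.1$'$). Each of the functions $\ell, \ell_1, \ell_2, \dots$ has a positive minimum on $\Omega$, and all but finitely many exceed $\frac12 \min \ell$. Hence they have a common lower bound $A > 0$.

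	Write $\gamma_N / \gamma = \int (\ell_N / \ell) \, \pi \dd\theb$ and apply $\log x \leq x - 1$ to both logarithms below:
	\begin{equation}
	\label{eq:main}
	\begin{aligned}
		\DKL{\pi}{\pi_N} &= \int \log\left( \frac{\ell}{\ell_N} \right) \pi \dd\theb + \log \int \frac{\ell_N}{\ell} \, \pi \dd\theb \\
		&\leq \int \left( \frac{\ell}{\ell_N} + \frac{\ell_N}{\ell} - 2 \right) \pi \dd\theb
		= \int \frac{(\ell_N - \ell)^2}{\ell \, \ell_N} \, \pi \dd\theb
		\leq \frac{C^2}{A^2} \, Q_N^2.
	\end{aligned}
	\end{equation}
	Exchanging the roles of $\ell$ and $\ell_N$ gives the second bound.
\end{proof}

Together with~\eqref{eq:lipschitz} this yields the statement in terms of the model. Under (A.2) and (A.3), an error $\|u_N - u\|_\infty = \mathcal{O}(Q_N)$ results in a divergence of order $Q_N^2$. If $p \geq m > 0$, then $\|u_N - u\|_p = \mathcal{O}(Q_N)$ suffices.

\section{Explicit cases}
\label{sec:cases}
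Theorem~\ref{thm:main} leaves out one situation, in which the prior comes arbitrarily close to zero and only the weighted error is controlled. We show that the conclusion can fail there. We then show what remains true for a Gaussian likelihood.

\subsection{A vanishing prior}
\label{subsec:counter}
The following example has an analytic model, a Gaussian likelihood, and nested interpolation nodes.

\begin{proposition}
	\label{prop:counter}
	Let $\Omega = [0, 3/2]$, $p(\vartheta) = c \, \vartheta^{5/2}$ with $c$ the normalizing constant, $u(\vartheta) = 1/(2 - \vartheta)$, and $P(t) = \exp(-t^2/2)$. Let $u_N$ be the interpolating polynomial of $u$ on the $N$ nodes $x_k = 1 + 1/k$, $k = 2, \dots, N+1$.

	Then $\|u_N - u\|_p = \mathcal{O}(N^{-1/2})$, and (A.1), (A.2), and (A.3) hold with $Q_N = N^{-1/2}$ for both the scaled and the unscaled posteriors. Nevertheless $\DKL{\pi}{\pi_N} \to \infty$.
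\end{proposition}
\begin{proof}
	Let $w_N(\vartheta) = \prod_k (\vartheta - x_k)/(2 - x_k)$. Since $w_N(2) = 1$, the function $(1 - w_N) \, u$ is a polynomial of degree $N - 1$. It agrees with $u$ at the nodes, so it equals $u_N$. Using $x_k/(2 - x_k) = (k+1)/(k-1)$ we find
	\begin{equation}
		\label{eq:error}
		|u_N(\vartheta) - u(\vartheta)| = u(\vartheta) \, \frac{(N+1)(N+2)}{2} \prod_{k=2}^{N+1} \left| 1 - \frac{\vartheta}{x_k} \right|.
	\end{equation}
	On $\Omega$ we have $1/2 \leq u \leq 2$. Moreover $|1 - \vartheta/x_k| \leq \max(1 - 2\vartheta/3, \, 1/2) \leq 1 - \vartheta/3$, because $1 < x_k \leq 3/2$. Hence, uniformly in $\vartheta$,
	\begin{equation*}
		|u_N - u| \, p \leq 6 c \, N^{-1/2} (N \vartheta)^{5/2} e^{-N\vartheta/3} = \mathcal{O}(N^{-1/2}).
	\end{equation*}
	Take $\ell = P(u)$ and $\ell_N = P(u_N)$. Then (A.1) follows from~\eqref{eq:lipschitz}, and integration gives $\gamma_N - \gamma = \mathcal{O}(N^{-1/2})$. The identity $\gamma_N (\pi_N - \pi) = (\ell_N - \ell) \, p + (\gamma - \gamma_N) \, \pi$ yields (A.1) for the scaled posteriors. Assumptions (A.2) and (A.3) are clear.

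	For $\vartheta \leq 1/(2N)$ the product in~\eqref{eq:error} is at least $(1 - \vartheta)^N \geq 1/2$. On this interval we thus have $|u_N - u| \geq N^2/8$, and $|u_N| \geq N^2/16$ if $N \geq 6$. Also $\pi \geq e^{-2} p$, since $\ell \geq e^{-2}$ and $\gamma \leq 1$. So for $N \geq 6$,
	\begin{equation*}
		\DKL{\pi}{\pi_N} = \frac12 \int (u_N^2 - u^2) \, \pi \dd\vartheta + \log \frac{\gamma_N}{\gamma}
		\geq \frac{e^{-2} N^4}{512} \int_0^{1/(2N)} c \, \vartheta^{5/2} \dd\vartheta - 2 + \log \frac{\gamma_N}{\gamma}.
	\end{equation*}
	The first term on the right is a positive multiple of $N^{1/2}$ and the last term tends to $0$.
\end{proof}

If the surrogates need not interpolate, a counterexample exists for \emph{every} prior that is continuous on a compact $\Omega$ and has a zero $\theb_0 \in \Omega$. Keep $P$ as above, let $R$ be the diameter of $\Omega$, and take
\begin{equation*}
	u = 0, \qquad u_N = b^N \Big/ \Big( \int b^{2N} p \dd\theb \Big)^{1/2}, \qquad \text{with } b(\theb) = 1 - |\theb - \theb_0|^2 / R^2.
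\end{equation*}
As $\theb_0$ lies in the support, $(\int b^{2N} p \dd\theb)^{1/(2N)} \to 1$. Therefore $u_N \to 0$ uniformly outside any neighborhood of $\theb_0$. Close to $\theb_0$ the error $|P(u_N) - P(u)| \, p \leq p$ is small as well. Hence (A.1) holds for some $Q_N \to 0$ and $\gamma_N / \gamma \to 1$, but $\DKL{\pi}{\pi_N} = \frac12 + \log(\gamma_N/\gamma) \to \frac12$. Among priors that are continuous on $\Omega$, the first case of Theorem~\ref{thm:main} thus covers exactly those for which (A.1), (A.2), and (A.3) alone imply the conclusion.

\subsection{Gaussian likelihood}
\label{subsec:gauss}
For a Gaussian likelihood, the same treatment of the evidence gives the doubling with respect to the $L^2$ error, which is the type of result obtained in~\cite{Birolleau2014,Yan2017}. The prior is arbitrary here and $\Omega$ may be unbounded. Let $\Sigma$ be the positive definite covariance matrix of the noise and let $\mathbf{1} = (1, \dots, 1)^{\mathrm{T}}$. Put $\mathbf{d} = \Sigma^{-1/2} (\mathbf{z} - u \mathbf{1})$ and $\ell = \exp(-|\mathbf{d}|^2/2)$, and define $\mathbf{d}_N$ and $\ell_N$ likewise using $u_N$.

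\begin{proposition}
	\label{prop:gauss}
	For these likelihoods and any prior,
	\begin{equation}
		\DKL{\pi}{\pi_N} \leq \frac{\mathbf{1}^{\mathrm{T}} \Sigma^{-1} \mathbf{1}}{\gamma} \int (u_N - u)^2 \, p \dd\theb.
	\end{equation}
\end{proposition}
\begin{proof}
	In the first line of~\eqref{eq:main}, apply $\log x \leq x - 1$ to the second logarithm only. This gives
	\begin{equation*}
		\DKL{\pi}{\pi_N} \leq \frac{1}{\gamma} \int F(\mathbf{d}_N) \, p \dd\theb, \quad \text{with } F(\mathbf{v}) = \frac{\ell}{2} \left( |\mathbf{v}|^2 - |\mathbf{d}|^2 \right) + e^{-|\mathbf{v}|^2/2} - \ell.
	\end{equation*}
	For fixed $\theb$, both $F$ and its gradient $(\ell - e^{-|\mathbf{v}|^2/2}) \, \mathbf{v}$ vanish at $\mathbf{v} = \mathbf{d}$. Its Hessian is $(\ell - e^{-|\mathbf{v}|^2/2}) I + e^{-|\mathbf{v}|^2/2} \, \mathbf{v} \mathbf{v}^{\mathrm{T}}$, with eigenvalues at most $1 + 2/e < 2$. By Taylor's theorem,
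	$F(\mathbf{d}_N) \leq |\mathbf{d}_N - \mathbf{d}|^2 = (\mathbf{1}^{\mathrm{T}} \Sigma^{-1} \mathbf{1}) (u_N - u)^2$.
\end{proof}

If $1/p$ is integrable on $\Omega$, then $\int (u_N - u)^2 \, p \dd\theb \leq \|u_N - u\|_p^2 \int p^{-1} \dd\theb$. In the Gaussian case the rate of the weighted model error therefore still doubles for priors that vanish this slowly.

\section{Conclusion}
\label{sec:conclusion}
The divergence between two posteriors with a common prior is a sum of two logarithmic terms, one for the likelihood and one for the evidence. If both logarithms are replaced by their tangent at $1$, the first-order contributions cancel and a squared relative error remains. This proves the theorem of van den Bos et al.\ for both orders of the arguments, with an explicit constant. For priors that vanish, the weighted error bound in the original statement does not suffice, whereas the unweighted bound does.

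\subsection{Future work}
The nodes of Proposition~\ref{prop:counter} are admissible in the theorem, but they are not Leja nodes. We have not determined whether a vanishing prior causes a loss of rate for the adaptively weighted Leja nodes of~\cite{Bos2020}.

\begin{thebibliography}{9}

\bibitem{Barron1991}
A.~R. Barron and C.-H. Sheu.
Approximation of density functions by sequences of exponential families.
\emph{Annals of Statistics}, 19(3):1347--1369, 1991.

\bibitem{Birolleau2014}
A.~Birolleau, G.~Po\"ette, and D.~Lucor.
Adaptive Bayesian inference for discontinuous inverse problems, application to hyperbolic conservation laws.
\emph{Communications in Computational Physics}, 16(1):1--34, 2014.

\bibitem{Bos2020}
L.~M.~M. van den Bos, B.~Sanderse, W.~A.~A.~M. Bierbooms, and G.~J.~W. van Bussel.
Bayesian model calibration with interpolating polynomials based on adaptively weighted Leja nodes.
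\emph{Communications in Computational Physics}, 27(1):33--69, 2020.
Statements and section numbers refer to arXiv:1802.02035.

\bibitem{Gibbs2002}
A.~L. Gibbs and F.~E. Su.
On choosing and bounding probability metrics.
\emph{International Statistical Review}, 70(3):419--435, 2002.

\bibitem{Marzouk2009}
Y.~Marzouk and D.~Xiu.
A stochastic collocation approach to Bayesian inference in inverse problems.
\emph{Communications in Computational Physics}, 6(4):826--847, 2009.

\bibitem{Roberts2026}
A.~G. Roberts, M.~C. Dietze, and J.~H. Huggins.
Surrogate-based Bayesian inference: uncertainty quantification and active learning.
arXiv:2603.13646, 2026.

\bibitem{Senetaire2025}
H.~Senetaire, P.~Jeha, P.-A. Mattei, and J.~Frellsen.
Learning energy-based models by self-normalising the likelihood.
arXiv:2503.07021, 2025.

\bibitem{Sprungk2020}
B.~Sprungk.
On the local Lipschitz stability of Bayesian inverse problems.
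\emph{Inverse Problems}, 36(5):055015, 2020.

\bibitem{Yan2017}
L.~Yan and Y.-X. Zhang.
Convergence analysis of surrogate-based methods for Bayesian inverse problems.
\emph{Inverse Problems}, 33(12):125001, 2017.

\end{thebibliography}

\end{document}
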